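# EXACT CONDITIONS ON DEMAND FOR THE EXISTENCE OF TRAFFIC EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard existence theorem for traffic equilibrium with elastic demand, due to Aashtiani and Magnanti, allows arbitrary positive continuous path costs but requires bounded demand. Constant-elasticity models with a positive cross elasticity violate this requirement. We replace it by conditions that are both necessary and sufficient for an equilibrium to exist throughout a class of networks and costs.

Demand is assumed continuous and nonnegative, and path costs continuous with a given lower bound. An equilibrium exists for all such costs if and only if total demand does not tend to infinity along any curve of cost vectors that goes to infinity. Two successively weaker conditions of the same form are exact for two smaller classes of costs. One class contains all monotone cost maps, and the other contains all additive models with separable link delays. For Cobb-Douglas demand, with costs bounded away from zero, we find the exact elasticity thresholds for existence under arbitrary costs, monotone costs, separable delays, and separable delays of polynomial growth.

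## 1. Introduction

A traffic equilibrium closes a loop. Travel costs determine how many trips are made, the trips load the network, and the load determines the costs. If the number of trips has a ceiling, the loop stays in a compact set and a fixed point theorem applies. Without a ceiling, costs and trips might drive each other upward indefinitely. This can happen even when each demand falls with its own cost, because a rise in the cost of one mode or destination sends travelers to another.

Aashtiani and Magnanti [1, Theorems 5.4–5.6] proved that an equilibrium exists whenever path costs are positive and continuous and demands are nonnegative, continuous and bounded. They mention the Cobb-Douglas demand $c\,u_2^{\beta}/u_1^{\alpha}$ as an unbounded model of interest, and propose to accommodate it by keeping costs away from zero. That device removes the singularity at $u_1=0$. For $\beta>0$, however, the demand is still unbounded as $u_2\to\infty$, so their hypothesis fails. The conclusion can fail too. Take two modes, each with one path, with flows $h_1,h_2$, and let

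$$D_1=u_2/u_1,\qquad D_2=u_1/u_2,\qquad T_1=1,\qquad T_2=1+h_1 \tag{1.1}$$

be the demands and costs. An equilibrium would require $h_1=1+h_1$.

In this paper we determine which continuous nonnegative demand functions guarantee an equilibrium. Call a continuous curve of cost vectors that goes to infinity a *ray*. Our main result, Theorem 5.5, treats three classes of continuous costs, defined in Section 3. An equilibrium exists on every network

(a) for all costs, if and only if total demand tends to infinity along no ray;

(b) for all *self-congesting* costs, which include all monotone cost maps, if and only if total travel expenditure, deflated by the highest cost, tends to infinity along no ray;

(c) for all *link-limited* costs, which include all additive models with separable delays, if and only if the largest demand among the pairs whose cost is at least a fixed fraction of the highest cost tends to infinity along no ray.

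Part (a) contains the theorem of [1] and supplies a converse. Parts (b) and (c) give existence for unbounded demand systems of a familiar kind. For example, the demands in (1.1) have an equilibrium on every network whose costs are bounded away from zero and are either monotone or separable.

Section 6 shows that, under further assumptions on demand, necessity persists within the classical cost models. It covers separable nondecreasing delays when each demand is monotone in each cost and does not oscillate along half-lines. It covers monotone costs when demand is Cobb-Douglas. For arbitrary continuous demand we prove only sufficiency in these two subclasses.

## 2. Background

The route choice principle is Wardrop's [20]. Beckmann, McGuire and Winsten [4] analyzed it by convex optimization, assuming that each link delay depends only on that link's flow and each demand only on its own cost. Asmuth [3], M. J. Smith [18], Aashtiani and Magnanti [1] and Dafermos [8] relaxed these assumptions using fixed points, complementarity and variational inequalities.

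Later work has enlarged the model in several directions. Gabriel and Bernstein [13] and Agdeppa, Yamashita and Fukushima [2] studied nonadditive costs, and Cantarella [6] treated multiple modes and user classes with probabilistic choice. Facchinei and Pang [12, Section 2.2] give a version of the theorem of [1] for nonnegative costs, again with bounded demand. Recent existence theorems allow unbounded travel costs [7] or mixed ride-hailing fleets [15], with total demand fixed. Konnov [17, Theorem 4.1] allows unbounded trip volumes in an inverse-demand formulation, under a coercivity condition that couples the costs to the inverse demands. All of these results give sufficient conditions. We know of no earlier characterization of the demand functions that guarantee existence.

Our method owes three debts.

1) Eaves [11], using a theorem of Browder [5], showed that an unsolvable complementarity problem produces an unbounded connected set of solutions to perturbed problems. T. E. Smith's exceptional sequences [19] express a similar alternative. Proposition 4.2 is an alternative of this type, with rationing of demand as the perturbation.

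2) Klee [16] built maps without fixed points by pushing points along a ray; see also Dobrowolski and Marciszewski [9]. Theorem 5.2 adapts this idea. Theorems 5.3 and 5.4 need further constructions, because their costs must stay within a prescribed class.

3) Harks and Klimm [14] characterize the cost functions that guarantee pure equilibria in atomic congestion games with variable demands. We ask the corresponding question about demand functions in the nonatomic model.

## 3. Traffic Equilibrium Model

We use the model of [1]. Fix a set $I$ of $n$ origin-destination (O-D) pairs and a lower bound $\varepsilon\ge0$ on costs. Let $U=[\varepsilon,\infty)^I$. Throughout, the demand function

$$D:U\to R_+^I$$

is continuous. We write $\|x\|$ for the maximum norm, $|x|$ for the sum of the components of $x\geq 0$, and $\mathbf 1$ for a vector of ones. For a number $z$, let $z^+=\max\{z,0\}$ and $z^-=(-z)^+$.

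A *supply system* consists of

- a directed network;
- for each $i\in I$, a finite nonempty set $P_i$ of available simple paths, with $P$ the disjoint union of these sets;
- a continuous path cost map $T:R_+^P\to[\varepsilon,\infty)^P$.

For a path flow $h\ge0$, let

$$d_i(h)=\sum_{p\in P_i}h_p,\qquad u_i(h)=\min_{p\in P_i}T_p(h).$$

We call $h$ a *Wardrop flow* if $T_p(h)=u_i(h)$ whenever $p\in P_i$ and $h_p>0$. An *equilibrium* is a Wardrop flow with $d(h)=D(u(h))$.

If $h$ is an equilibrium, then $(h,u(h))$ solves the system studied in [1]:

$$(T_p(h)-u_i)h_p=0,\quad T_p(h)\ge u_i\quad(p\in P_i),\qquad d(h)=D(u),\qquad h\ge0,\quad u\in U. \tag{3.1}$$

When $D_i(u)=0$, system (3.1) allows $u_i$ to fall below the least path cost, and we do not count such solutions. Thus our existence results always apply to (3.1), and our nonexistence results apply to it whenever $D$ is positive.

The system is *additive* if $T_p(h)=\sum_{a\in p}t_a(v)$, where $v$ is the vector of arc flows and the delays $t_a$ are continuous and nonnegative. We let $L$ denote the largest number of arcs in an available path. An additive system is *separable* if each $t_a$ depends only on $v_a$. The map $T$ is *monotone* if $(h-h')\cdot(T(h)-T(h'))\ge0$ for all $h,h'\geq0$. Separable nondecreasing delays give a monotone $T$.

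**DEFINITION 3.1:** A supply system is *self-congesting* if for every $R>0$ there is a constant $C_R$ such that

$$h\cdot T(h)\ge R\,\|T(h)\|-C_R\qquad\text{for all }h\ge0. \tag{3.2}$$

It is *link-limited* if it is additive and there is a nondecreasing $g:R_+\to R_+$ with $t_a(v)\le g(v_a)$ for all $a$ and $v$.

In a self-congesting system, the highest cost can be large only if the total cost borne by travelers is much larger. In a link-limited system, links may interact arbitrarily, but a lightly used link has bounded delay. Every separable system is link-limited: take $g(r)=\max_a\max_{[0,r]}t_a$.

**PROPOSITION 3.1:** *A supply system that is monotone or link-limited is self-congesting.*

**PROOF:** For monotone $T$ we use a standard estimate for monotone operators. Let $h'$ put flow $R$ on path $p$ and none elsewhere. Monotonicity and nonnegativity give

$$h\cdot T(h)\ge R\,T_p(h)-R\,T_p(h').$$

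Choosing $p$ with $T_p(h)=\|T(h)\|$ yields (3.2).

In a link-limited system, $v_at_a\ge R(t_a-g(R))$ for each arc, as the cases $v_a\ge R$ and $v_a<R$ show. Hence

$$h\cdot T(h)=\sum_a v_at_a\ge (R/L)\|T(h)\|-Rg(R).$$

Since $R$ is arbitrary, (3.2) follows. □

As in [1], $P_i$ need not contain every path joining pair $i$. We can therefore specify an additive system by listing some arcs and prescribing which subsets of them each pair may use.

To realize such a specification, place the listed arcs in series and give each a parallel bypass of zero delay. Attach each origin by an arc of constant delay $\varepsilon$ and each destination by an arc of zero delay. Declare available the paths that take a prescribed subset and bypass the rest. Return arcs, on no available path, make the network strongly connected. Each path then costs $\varepsilon$ plus the delays of its listed arcs.

## 4. Rationed Flows

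We begin with the theorem of [1], in the form that our definition of equilibrium requires. The short proof is included for completeness.

**PROPOSITION 4.1:** *If $D$ is bounded, then every supply system has an equilibrium.*

**PROOF:** Let $B=\sup|D|$ and let $B'=\max\{\|T(h)\|:|h|\le B\}$. Let $\Sigma$ be the set of $\pi\in R^P_+$ with $\sum_{p\in P_i}\pi_p=1$ for all $i$. For $(\pi,u)\in\Sigma\times[\varepsilon,B']^I$, put $h_p=D_i(u)\pi_p$ for $p\in P_i$. The map

$$(\pi,u)\mapsto\big(\mathrm{proj}_\Sigma(\pi-T(h)),\ u(h)\big)$$

is continuous and sends $\Sigma\times[\varepsilon,B']^I$ into itself. By Brouwer's theorem it has a fixed point. There $u=u(h)$ and $d(h)=D(u)$. Moreover $T(h)\cdot(\pi'-\pi)\ge0$ for all $\pi'\in\Sigma$, so $\pi$ is supported on cheapest paths. □

Now let $D$ be arbitrary. Call a Wardrop flow $h$ *rationed* if $d(h)\le D(u(h))$, and let

$$K=\{u(h):h\text{ is a rationed Wardrop flow}\}.$$

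The zero flow is rationed, so $K$ contains $u^0=u(0)$.

**DEFINITION 4.1:** A *ray* is a continuous map $\gamma:[0,\infty)\to U$ with $\|\gamma(s)\|\to\infty$. A real function $f$ on $U$ *diverges along* $\gamma$ if $f(\gamma(s))\to\infty$ as $s\to\infty$.

**PROPOSITION 4.2:** *Suppose that a supply system has no equilibrium, and let $f:U\to R^k$ be continuous. Then there is a ray $\gamma$ such that, for every $s$, some $u\in K$ satisfies*

$$\|u-\gamma(s)\|\le1\quad\text{and}\quad\|f(u)-f(\gamma(s))\|\le1.$$

*In particular, $K$ is unbounded.*

**PROOF:** Tile $U$ by closed unit cubes. Subdivide each into finitely many closed cubes, called cells, on which every component of $f$ varies by at most 1. A bounded set meets only finitely many cells.

Form a graph whose vertices are the cells that meet $K$, two cells being adjacent if they intersect. Every vertex has finite degree. Let $\mathcal C$ be the connected component of a cell containing $u^0$.

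Suppose that $\mathcal C$ is finite. Let $X$ be the union of its cells, and let $Y$ be the union of the other cells that meet $K$. Then $X$ is compact, $Y$ is closed, $X\cap Y=\emptyset$, and $K\subseteq X\cup Y$. Let $\delta>0$ be the distance between $X$ and $Y$, with $\delta=1$ if $Y$ is empty, and set

$$\lambda(u)=\big(1-\mathrm{dist}(u,X)/\delta\big)^+ .$$

The demand function $\lambda D$ is continuous and has compact support. By Proposition 4.1, there is a Wardrop flow $h$ with $d(h)=\lambda(u)D(u)$, where $u=u(h)$. This flow is rationed, so $u\in X\cup Y$.

If $u\in Y$, then $\lambda(u)=0$, so $h=0$ and $u=u^0\in X$, which is impossible. If $u\in X$, then $\lambda(u)=1$ and $h$ is an equilibrium, contrary to hypothesis.

Thus $\mathcal C$ is infinite. By König's lemma, it contains an infinite path $Q_0,Q_1,\dots$ of distinct cells. Choose $\gamma(l)\in Q_l\cap Q_{l+1}$ for $l=0,1,\dots$ and interpolate linearly. Then $\gamma([l,l+1])\subseteq Q_{l+1}$. Since the cells are distinct, $\gamma$ is a ray. Since each of them meets $K$, the two estimates hold. □

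For link-limited systems we also need to know which pairs pay a high cost.

**PROPOSITION 4.3:** *Let $h$ be a Wardrop flow of a link-limited system, let $u=u(h)$, and suppose that $\|u\|>Lg(0)$. Then some pair $j$ satisfies*

$$u_j\ge\|u\|/L\qquad\text{and}\qquad g\big(n\,d_j(h)\big)\ge\|u\|/L .$$

**PROOF:** Some path costs $\|u\|$, so some arc $a$ has $t_a\ge\|u\|/L$. Then $g(v_a)\ge\|u\|/L>g(0)$, and hence $v_a>0$. Some pair $j$ sends at least $v_a/n$ through $a$. Therefore $n\,d_j(h)\ge v_a$. Also, $j$ uses a path containing $a$, so $u_j\ge t_a$. □

## 5. Existence

Besides total demand $|D(u)|$, we use two measures of the size of demand:

$$E(u)=\frac{u\cdot D(u)}{1+\|u\|},\qquad M_\theta(u)=\max\{D_i(u):u_i\ge\theta\|u\|\}\quad(0<\theta\le1).$$

The first is deflated expenditure. The second is the largest demand among the most expensive pairs. Since

$$\frac{\theta\|u\|}{1+\|u\|}\,M_\theta(u)\le E(u)\le|D(u)|,$$

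the three hypotheses on demand in the next theorem are successively weaker.

**THEOREM 5.1:** (Sufficiency) *A supply system has an equilibrium in each of the following cases:*

(a) *$|D|$ diverges along no ray;*

(b) *the system is self-congesting and $E$ diverges along no ray;*

(c) *the system is link-limited and $M_{1/(2L)}$ diverges along no ray.*

**PROOF:** Suppose there is no equilibrium, and apply Proposition 4.2 with $f=(D,E)$. For each $s$, let $u^s\in K$ be the point it provides, and let $h^s$ be a rationed Wardrop flow with $u(h^s)=u^s$. Then $\|u^s\|\to\infty$.

(a) As $T$ is bounded on bounded sets, $|h^s|\to\infty$. Hence

$$|D(\gamma(s))|\ge|D(u^s)|-n\ge|h^s|-n\to\infty.$$

(b) For every $R$,

$$u^s\cdot D(u^s)\ge u^s\cdot d(h^s)=h^s\cdot T(h^s)\ge R\|u^s\|-C_R .$$

So $E(u^s)\to\infty$, and therefore $E(\gamma(s))\to\infty$.

(c) For large $s$, Proposition 4.3 provides a pair $j=j(s)$. Since $g$ is finite and nondecreasing, $d_j(h^s)\to\infty$. For large $s$ we also have

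$$\gamma_j(s)\ge(\|\gamma(s)\|-1)/L-1\ge\|\gamma(s)\|/(2L).$$

Thus $M_{1/(2L)}(\gamma(s))\ge D_j(\gamma(s))\ge d_j(h^s)-1\to\infty$.

Each conclusion contradicts the corresponding hypothesis. □

Case (a) already goes beyond bounded demand. The functions $D_1=D_2=1+\|u\|\sin^2u_1\sin^2u_2$ are unbounded, but along every ray they return to 1 at arbitrarily large $s$.

We now prove the converses. Each construction makes the least costs lie on a given ray, at a position that runs ahead of the demand generated there.

**LEMMA 5.1:** *Let $f_1,f_2:[0,\infty)\to R_+$ be continuous, with $f_1(s)\to\infty$. There is a continuous nondecreasing $\varphi:R_+\to R_+$ with $\varphi(f_1(s))>f_2(s)$ for all $s$.*

**PROOF:** The function $\sigma(r)=\sup(\{0\}\cup\{f_2(s):f_1(s)\le r\})$ is finite and nondecreasing. Take $\varphi(r)=1+\int_r^{r+1}\sigma$. □

In particular, if $|D|$ diverges along $\gamma$, we can choose $\varphi$ so that

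$$\varphi\big(|D(\gamma(s))|\big)>s\qquad\text{for all }s\ge0. \tag{5.1}$$

**THEOREM 5.2:** *Suppose that $|D|$ diverges along a ray. Then for every network and every choice of the sets $P_i$, there are continuous costs $T_p>\varepsilon$ with no equilibrium.*

**PROOF:** Since $D$ is uniformly continuous on compact sets, there is a continuous $\delta(s)\in(0,1]$ with $|D(\gamma(s)+\delta(s)\mathbf 1)|\ge|D(\gamma(s))|-1$. We may therefore assume that $\gamma_i(s)>\varepsilon$ for all $i$ and $s$.

Take $\varphi$ as in (5.1), and set $T_p(h)=\gamma_i(\varphi(|h|))$ for $p\in P_i$. At an equilibrium, $s=\varphi(|h|)$ would satisfy $u(h)=\gamma(s)$ and $|h|=|D(\gamma(s))|$. This contradicts (5.1). □

These costs need not be self-congesting, because the pairs that become expensive need not be the ones that travel. To repair this, we let the travelers' own route choice set the position on the ray. Paths come in two colors, and the position is a function of the red flow. Red becomes unattractive whenever the flow is too small to support the costs at that position.

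**THEOREM 5.3:** *Suppose that $E$ diverges along a ray. Then on every network with $|P_i|\ge2$ for all $i$, there are self-congesting costs with no equilibrium.*

**PROOF:** Since $E\le|D|$, we can take $\varphi$ as in (5.1). Color the paths red and blue so that every pair has a path of each color. Let $x$ be the total red flow, and put

$$s=\varphi(x),\qquad s_0=\varphi(0),\qquad\rho(s)=\min\{s-s_0,\ E(\gamma(s))-1\}.$$

Then $\rho(s_0)\le0$ and $\rho(s)\to\infty$. Define

$$z=\frac{d(h)\cdot\gamma(s)}{1+\|\gamma(s)\|}-\rho(s),\qquad\chi=\min\{1,(1+z)^+\},$$

and, for $p\in P_i$,

$$T_p(h)=(1-\chi)\varepsilon+\chi\gamma_i(s)+\begin{cases}\min\{1,z^-\}&\text{if $p$ is red},\\ \min\{1,z^+\}&\text{if $p$ is blue}.\end{cases}$$

These costs are continuous, and $\varepsilon\le T_p\le\varepsilon+1+\chi\|\gamma(s)\|$.

We first verify (3.2). Given $R$, choose $s_R$ so that $\rho(s)\ge R+1$ for $s>s_R$. On the set where $\chi=0$ or $s\le s_R$, the costs are bounded, so (3.2) holds there with a large enough constant. Elsewhere $z>-1$ and $s>s_R$, so

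$$h\cdot T(h)\ge\chi\,d(h)\cdot\gamma(s)=\chi\,(z+\rho(s))(1+\|\gamma(s)\|)\ge R\chi\|\gamma(s)\|\ge R\|T(h)\|-R(\varepsilon+1).$$

Now suppose that $h$ is an equilibrium. If $z<0$, blue is strictly cheaper for every pair. Then $x=0$, so $s=s_0$ and $z\ge-\rho(s_0)\ge0$, a contradiction.

Hence $z\ge0$, $\chi=1$ and $u(h)=\gamma(s)$. It follows that $d(h)=D(\gamma(s))$ and $z=E(\gamma(s))-\rho(s)\ge1$. Red is therefore strictly cheaper, so $x=|D(\gamma(s))|$. But then $s=\varphi(|D(\gamma(s))|)$, contradicting (5.1). □

The link-limited case has one more obstacle. A pair with little demand can be expensive only if other pairs load its arcs. We arrange for an expensive pair with large demand to spread over the arcs of all the others.

**THEOREM 5.4:** *Suppose that $M_\theta$ diverges along a ray for some $\theta\in(0,1]$. Then some link-limited system has no equilibrium.*

**PROOF:** *Preliminaries.* Discard an initial part of the ray so that $\theta\|\gamma(s)\|\ge2\varepsilon$ and $M_\theta(\gamma(s))\ge3$ for all $s$. Put $y(s)=\gamma(s)-\varepsilon\mathbf 1$, and fix an integer $m\ge4/\theta$.

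Choose a continuous $\rho>0$ with $\rho(s)\to\infty$ and $3\rho(s)\le M_\theta(\gamma(s))$. For instance, take one third of the average over $r\in[s-1,s]$ of $\inf_{r'\ge r^+}M_\theta(\gamma(r'))$. Define

$$\mu_i(s)=\min\Big\{1,\ \big(D_i(\gamma(s))/\rho(s)-2\big)^+\Big\}.$$

For each $s$, a pair $j^*$ attaining $M_\theta(\gamma(s))$ satisfies

$$\mu_{j^*}=1,\qquad y_{j^*}\ge\theta\|\gamma\|/2\ge2\|y\|/m. \tag{5.2}$$

*Arcs and routes.* Give each pair $i$ a *chain* of $m$ arcs. Each of these arcs has *nominal delay* $(1-\mu_i/2)\,y_i/m$, a function of $s$.

The *options* of pair $j$ are the symbol $0$ and the arcs in the chains of the other pairs. There are $N=1+(n-1)m$ options. Let $\xi(o)$ be the nominal delay of option $o$, with $\xi(0)=0$. For each pair $j$ and option $o$, add a private arc $[j,o]$ with nominal delay $(\mu_jy_j/2-\xi(o))^+$.

The *route* $(j,o)$ consists of the chain of $j$, the arc $[j,o]$, and the arc $o$ if $o\ne0$. Its nominal cost is

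$$(1-\mu_j/2)\,y_j+\max\{\mu_jy_j/2,\ \xi(o)\}\ \ge\ y_j . \tag{5.3}$$

Equality holds if $o=0$. It also holds for every $o$ if $j=j^*$, because $\xi(o)\le\|y\|/m\le y_{j^*}/2$ by (5.2). Every nominal delay is at most $\|y(s)\|$.

Finally, add one red arc and one blue arc, shared by all pairs. An available path of pair $j$ is any route $(j,o)$ together with either colored arc. Realize this specification as in Section 3.

*Actual delays.* Since $M_\theta\le|D|$, we can take $\varphi$ as in (5.1). Let $x$ be the flow on the red arc, and put $s=\varphi(x)$ and $s_0=\varphi(0)$. By Lemma 5.1, after adding a constant, there is a continuous nondecreasing $g$ with

$$g(\rho(s)/N)\ge\|y(s)\|\ \text{ for all }s,\qquad g(0)\ge\|y(s_0)\|. \tag{5.4}$$

The delay of a chain arc or private arc $a$ is the smaller of $g(v_a)$ and its nominal delay at $s$. The red and blue arcs have delays $\min\{1,z^-\}$ and $\min\{1,z^+\}$, respectively, where

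$$z=\rho(s)+\min_i\{d_i-D_i(\gamma(s))\}.$$

Here $d_i$ is the total flow on the private arcs of pair $i$. All delays are continuous functions of the arc flows and are at most $g(v_a)+1+\varepsilon$. So the system is link-limited.

*Every Wardrop flow has $u(h)=\gamma(s)$.* One of the colored arcs has zero delay, and a Wardrop flow uses a colored arc only if its delay is zero. Thus $u_j(h)-\varepsilon$ is the least actual cost of a route of $j$. Route $(j,0)$ shows that $u_j(h)\le\gamma_j(s)$.

If $x=0$, then $s=s_0$ and all delays are nominal by (5.4). The claim follows from (5.3).

If $x>0$, the red arc has zero delay, so $z\ge0$. Consider a pair $j$ with $\mu_j>0$. Then

$$d_j\ge D_j(\gamma(s))-\rho(s)>\rho(s),$$

so some route of $j$ carries more than $\rho(s)/N$. By (5.4), every arc of that route has its nominal delay. Since the route is used, (5.3) gives $u_j(h)=\gamma_j(s)$.

Apply this to $j^*$. Every route of $j^*$ has actual cost at least $y_{j^*}$, which is its nominal cost. No arc exceeds its nominal delay, so every arc on these routes has exactly its nominal delay. Every chain arc lies on one of these routes.

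Consequently, for a pair $j$ with $\mu_j=0$, the chain of $j$ alone costs $y_j$. Hence $u_j(h)=\gamma_j(s)$ for these pairs too.

*Conclusion.* At an equilibrium we would have $d(h)=D(\gamma(s))$, so $z=\rho(s)>0$ and the blue arc would be unused. Then $x=|D(\gamma(s))|$ and $s=\varphi(|D(\gamma(s))|)$, contradicting (5.1). □

Theorems 5.1–5.4 combine to give the main result.

**THEOREM 5.5:** (Existence) *Let $\varepsilon\ge0$, and let $D:[\varepsilon,\infty)^I\to R^I_+$ be continuous.*

(a) *Every supply system has an equilibrium if and only if $|D|$ diverges along no ray.*

(b) *Every self-congesting system has an equilibrium if and only if $E$ diverges along no ray.*

(c) *Every link-limited system has an equilibrium if and only if, for each $\theta\in(0,1]$, $M_\theta$ diverges along no ray.*

For demand functions given by formulas, these conditions simplify. Call $D$ *explicit* if each component is built from the $u_k$ and real constants by finitely many arithmetic operations, exponentials, logarithms, maxima and minima.

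**COROLLARY 5.1:** *If $D$ is explicit, Theorem 5.5 holds with "diverges along no ray" replaced by "is bounded on $U$."*

**PROOF:** The real field with exponentiation is o-minimal (Wilkie [21]). We use two facts about such structures [10, Chapters 3 and 6]. A definable family of nonempty sets has a definable selection. A definable function of one variable is continuous and monotone for all large arguments.

Let $f$ be $|D|$, $E$ or $M_\theta$. It is definable, and it is bounded on bounded sets. If $f$ is unbounded, select definably a point $\gamma(r)$ with $f(\gamma(r))>r$ for each $r\geq0$. Then $\|\gamma(r)\|\to\infty$, and $\gamma$ is continuous for large $r$. So $f$ diverges along a ray. Conversely, a bounded function diverges along no ray. □

Thus, for explicit demand and unrestricted costs, the boundedness hypothesis of [1] is necessary. Under mild structure on the costs it can be dropped.

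**COROLLARY 5.2:** *Every monotone or separable system has an equilibrium if $u\cdot D(u)\le C(1+\|u\|)$ on $U$ for some $C$. This holds, in particular, if $\varepsilon=0$ and $-D$ is monotone.*

**PROOF:** The first statement follows from Proposition 3.1 and Theorem 5.1(b). If $\varepsilon=0$ and $-D$ is monotone, then $u\cdot D(u)\le u\cdot D(0)$. □

## 6. Separable and Monotone Costs

The systems built in Theorems 5.3 and 5.4 use elaborate interactions. In this section we show that, for common types of demand, much simpler costs already force the same conditions.

Call $D$ *sign-regular* if, for every $i$ and $k$, the function $D_i$ is either nondecreasing in $u_k$ throughout $U$ or nonincreasing in $u_k$ throughout $U$. Substitutes and complements are both allowed.

Call $D$ *nonoscillating* if, on every half-line $\{\varepsilon\mathbf 1+sw:s\ge0\}$ with $w\ge0$, each $D_i$ either is bounded or tends to infinity. Explicit demands are nonoscillating, by the monotonicity fact used in Corollary 5.1.

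**THEOREM 6.1:** (Separable delays) *Suppose that $D$ is sign-regular and nonoscillating. The following statements are equivalent:*

(i) *every separable system with nondecreasing delays has an equilibrium;*

(ii) *every link-limited system has an equilibrium;*

(iii) *for every $i$ and every $w\ge0$ with $w_i>0$, the demand $D_i(\varepsilon\mathbf 1+sw)$ is bounded for $s\ge0$.*

**PROOF:** Clearly (ii) implies (i).

For a pair $i$ and an integer $m\ge2$, define $w=w^{i,m}$ as follows. Put $w_k=m$ if $D_i$ is nondecreasing in $u_k$. Otherwise put $w_k=0$ if $k\ne i$, and $w_k=1$ if $k=i$. By sign-regularity, every $y\ge0$ with $y_i\ge\|y\|/m$ satisfies

$$D_i(\varepsilon\mathbf 1+y)\le D_i\big(\varepsilon\mathbf 1+(\|y\|/m)\,w^{i,m}\big). \tag{6.1}$$

Assume (iii), fix $\theta$, and take $m\ge2/\theta$. If $\|u\|\ge2\varepsilon/\theta$ and $u_i\ge\theta\|u\|$, then (6.1) applies to $y=u-\varepsilon\mathbf 1$. Hence $M_\theta$ is bounded, and Theorem 5.5(c) gives (ii).

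Now suppose that (iii) fails for a pair $i$. By (6.1), $D_i$ is unbounded on the half-line with direction $w=w^{i,m}$ for some $m$. So it tends to infinity there. Choose $\varphi$ by Lemma 5.1 with $\varphi(D_i(\varepsilon\mathbf 1+sw))>s$ for all $s$.

Take $m$ arcs, each with delay $\varphi(mv_a)$. A pair with $w_k=m$ must use all of them, and a pair with $w_k=0$ uses none. If $w_i=1$, pair $i$ may use any single one.

In a Wardrop flow, the $m$ delays are equal. Indeed, an arc with greater delay than another must carry more flow. It is then used alone by pair $i$, which has a cheaper choice.

The mean arc flow is $w\cdot d(h)/m$, and $\varphi$ is nondecreasing. So the common delay is $s=\varphi(w\cdot d(h))$, and $u(h)=\varepsilon\mathbf 1+sw$. At an equilibrium,

$$s\ge\varphi\big(D_i(\varepsilon\mathbf 1+sw)\big)>s.$$

Thus (i) fails. □

We close with the model that motivated the question. Let $\varepsilon>0$ and

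$$D_i(u)=c_i\prod_{k\in I}u_k^{\,e_{ik}},\qquad c_i>0, \tag{6.2}$$

with arbitrary real elasticities $e_{ik}$. Put

$$\beta_i=\sum_{k\ne i}e_{ik}^+,\qquad\omega_i=e_{ii}+\beta_i .$$

**THEOREM 6.2:** (Cobb-Douglas demand) *Let $\varepsilon>0$ and $q>0$, and let $D$ be given by (6.2). Every supply system in a class below has an equilibrium if and only if the corresponding condition holds for all $i$.*

| | Class of supply systems | Condition |
|---|---|---|
| (a) | all | $e_{ik}\le0$ for all $k$ |
| (b) | monotone | $\omega_i\le0$ and $\beta_i\le1$ |
| (c) | separable with nondecreasing delays | $\omega_i\le0$ |
| (d) | as in (c), with $t_a\le C(1+v_a^q)$ for some $C$ | $\omega_i<1/q$ |

**PROOF:** (a) If no elasticity is positive, $D$ is bounded. If $e_{ik}>0$, then $D_i$ diverges as $u_k$ alone increases. Apply Theorem 5.5(a).

*Sufficiency in (b)–(d).* Below, $C$ denotes constants independent of $u$, which may change from line to line. On $U$ we have

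$$D_i(u)\le C\,u_i^{e_{ii}}\|u\|^{\beta_i}. \tag{6.3}$$

Considering the two signs of $1+e_{ii}$ gives

$$u_iD_i(u)\le C\|u\|^{\max\{1+\omega_i,\ \beta_i\}}.$$

So the condition in (b) makes $E$ bounded, and Corollary 5.2 applies.

For fixed $\theta$, (6.3) gives $D_i(u)\le C\|u\|^{\omega_i}$ whenever $u_i\ge\theta\|u\|$. So the condition in (c) makes each $M_\theta$ bounded, and Theorem 5.1(c) applies.

In (d), take $u\in K$ with $\|u\|$ large. Proposition 4.3, with $g(r)=C(1+r^q)$, provides a pair $j$ with $u_j\ge\|u\|/L$ and

$$\|u\|\le C\big(1+D_j(u)^q\big)\le C\big(1+\|u\|^{q\omega_j}\big).$$

As $q\omega_j<1$ for every $j$, the set $K$ is bounded. Proposition 4.2 then yields an equilibrium.

*Necessity in (d) and (c).* Suppose that $q\omega_i\ge1$, and let $S=\{k\ne i:e_{ik}>0\}$. Let the pairs in $S\cup\{i\}$ share a single arc with delay $\eta v^q$, and let all other pairs have cost $\varepsilon$.

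At an equilibrium, the sharing pairs have the common cost $r=\varepsilon+\eta v^q$. Also $v\ge D_i(u)=c\,r^{\omega_i}$, where $c>0$ does not depend on $\eta$. Hence

$$r\ge\varepsilon+\eta\,c^q\varepsilon^{q\omega_i-1}\,r,$$

which is impossible for large $\eta$. This proves necessity in (d). If $\omega_i>0$, taking $q=1/\omega_i$ proves necessity in (c).

*Necessity in (b).* The preceding example is monotone, so $\omega_i\le0$ is necessary. Suppose that $\beta_i>1$, and let $\delta=(\beta_i-1)/2$. Give each pair a single path. With $S$ as above, define for $s\ge0$

$$\tau_i(s)=\varepsilon+1-(1+s)^{-\delta},\qquad\tau_k(s)=\varepsilon+s\ \ (k\in S),\qquad\tau_k(s)=\varepsilon\ \text{ otherwise}.$$

For $\eta>0$, let $b(s)=\eta\int_0^s((1+r)^\delta-1)\,dr$. The derivative of $h\cdot\tau(s)-b(s)$ with respect to $s$ is

$$\delta h_i(1+s)^{-1-\delta}+\sum_{k\in S}h_k-\eta\big((1+s)^\delta-1\big). \tag{6.4}$$

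It is nonnegative at $s=0$ and decreases strictly to $-\infty$. So it has a unique zero $s(h)$, which is continuous in $h$ and maximizes $h\cdot\tau(s)-b(s)$.

Set $T(h)=\tau(s(h))$. For two flows $h$ and $h'$, maximality gives

$$h\cdot(T(h)-T(h'))\ \ge\ b(s(h))-b(s(h'))\ \ge\ h'\cdot(T(h)-T(h')).$$

Thus $T$ is monotone.

At an equilibrium, with $s=s(h)$, we have $h_i=D_i(\tau(s))\ge c\,(1+s)^{\beta_i}$. Here $c>0$ depends only on $D$ and $\varepsilon$, because $\tau_i\in[\varepsilon,\varepsilon+1]$ and $\varepsilon+s\ge\min\{\varepsilon,1\}(1+s)$.

Since $\beta_i-1-\delta=\delta$, expression (6.4) is at least $(\delta c-\eta)(1+s)^\delta+\eta$. For $\eta=\delta c$ this is positive, contradicting the definition of $s(h)$. □

For the two-mode model $D_1=c_1u_2^{\beta}/u_1^{\alpha}$, $D_2=c_2u_1^{\beta}/u_2^{\alpha}$, with $\alpha,\beta\ge0$ and costs at least $\varepsilon>0$, existence is therefore guaranteed

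- for all costs exactly when $\beta=0$;
- for monotone costs exactly when $\beta\le\min\{\alpha,1\}$;
- for separable nondecreasing delays exactly when $\beta\le\alpha$;
- for such delays of at most quartic growth exactly when $\beta<\alpha+1/4$.
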